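# Local Fairness, Waves and Consensus in Opinion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an opinion transition system, one agent at a time averages their opinion with the current opinion of one influencer. Strong fairness does not guarantee consensus in these systems, and the fairness notions known to guarantee it constrain the relative timing of different agents. We determine exactly when no such constraint is needed, for strongly connected graphs and possibly dynamic influence within a fixed interval $[L,U]\subset(0,1)$. A run is *locally bounded fair* if every agent updates infinitely often and hears each influencer within a bounded number of their *own* updates. A *wave* is a non-constant placement of the agents on a circle in which every edge advances by less than half a turn. If the graph has no wave, every locally bounded fair run converges to consensus, whatever the relative speeds of the agents. If it has a wave, then whichever fair listening orders the agents adopt, some initial state and interleaving make every opinion oscillate forever. Connected networks of mutual ties and almost all directed graphs have no wave, but deciding whether there is one is NP-complete. For vector opinions, a refinement of waves gives the maximum number of extreme positions that can survive. Waves also characterize the stochastic matrices for which DeGroot updates, performed one agent at a time, converge in every fair order.

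**Keywords:** social networks, fairness, DeGroot, consensus, asynchrony

## 1 Introduction

Opinions in a social network are formed through many small interactions, and users take part in them at very different paces. One person reads their feed every few minutes, another once a month, and neither waits for the other. A theory of consensus for such networks should say what can be guaranteed when these paces are unrelated.

In the DeGroot model [8], all agents simultaneously average their opinions with those of their influencers. Aranda, Betancourt, Díaz and Valencia [1] study an asynchronous version, *opinion transition systems* (OTS), in which each transition performs one edge of the influence graph. They show that consensus can fail on a strongly connected graph even if every edge is performed infinitely often. They recover it under *$m$-bounded fairness*, which asks that $m$ consecutive windows of bounded length, each containing every edge, occur infinitely often.

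This requirement is global, however: no agent can bring about such a window alone. The standard consensus theorems for time-varying averaging also tie different agents together. They assume bounded intercommunication intervals [3, 16], reciprocity [13, 15, 16], or comparable weights on all persistent edges [19]. What an individual does control is the order in which they attend to their own influencers. We therefore ask: *on which networks can the agents guarantee consensus through their own listening habits, whatever their relative speeds?*

We answer this question for strongly connected graphs with bounded, possibly dynamic, influence. The answer depends only on the unweighted graph. A *wave* is a non-constant map $\theta$ from the agents to the circle $\mathbb R/\mathbb Z$ such that $\theta(j)-\theta(i)\in[0,\frac12)$ modulo $1$ for every edge $(i,j)$. Our main result (Th. 9) is a dichotomy.

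- **Without a wave**, consensus is guaranteed if each agent keeps updating and hears all of their influencers within every $k$ of their own updates. Disagreement then shrinks by a fixed factor over polynomially many complete windows, however long these are (Th. 10).
- **With a wave**, no choice of fair listening orders guarantees consensus.

For example, the counter-example of [1] uses a graph without a wave. It disappears as soon as the middle agent alternates between their two influencers.

Under the same assumptions, we find the maximum number of extreme positions that can survive when opinions are vectors (Th. 15). We also characterize the stochastic matrices for which one-agent-at-a-time DeGroot updates converge in every order that activates each agent infinitely often (Th. 16). Earlier results for that iteration assume random activation [6, 9], bounded gaps between activations [20], or reversibility.

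**Organization.** Section 2 recalls the model. Section 3 introduces local fairness and waves, and builds the counter-example. Section 4 states the consensus theorem and discusses which graphs satisfy it. Section 5 treats vector opinions and DeGroot updates, and Section 6 discusses related work. The longer proofs are in the appendix.

## 2 The Model

We use the model of [1], with dynamic influence from the outset.

### 2.1 Opinion Transition Systems

An *influence graph* $G=(A,E)$ is a directed graph without loops on $n=|A|\ge2$ agents. If $(i,j)\in E$, then $i$ is an *influencer* of $j$. Unless stated otherwise, $G$ is strongly connected. A *source component* of a directed graph is a strongly connected component that no edge enters from outside.

A *state* $B$ gives each agent $j$ an opinion $B[j]\in[0,1]^d$. We take $d=1$ unless we say otherwise. In that case we write $\operatorname{diam}B=\max B-\min B$.

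**Definition 1 (OTS with bounded influence).** Fix $0<L\le U<1$. An OTS consists of an influence graph, an initial state, and an *influence function* giving a value $I^B_{ij}\in[L,U]$ for each edge $(i,j)$ and state $B$. The transition $B\xrightarrow{(i,j)}B'$, in which $j$ *hears* $i$, sets
$$B'[j]=B[j]+I^B_{ij}\,(B[i]-B[j])$$
and leaves the other opinions unchanged. Influence is *static* if it does not depend on $B$.

### 2.2 Runs and Consensus

**Definition 2 (Runs and consensus).** Each word $w=e_0e_1\ldots\in E^\omega$ determines a *run* $B_0\xrightarrow{e_0}B_1\xrightarrow{e_1}\cdots$ from the initial state. The run *converges to consensus* if all the sequences $B_t[j]$ converge to the same limit.

We identify runs with their words. A *window* is a finite block of consecutive letters, and it is *complete* if it contains every edge. A word is *strongly fair* if every edge occurs in it infinitely often. It is *$m$-bounded fair* if, for some $k$, every suffix contains $m$ consecutive complete windows of length $k$.

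## 3 Local Fairness and Waves

### 3.1 Local Fairness

Let $w|_j$ be the subsequence of $w$ formed by the edges into $j$. A *listening sequence* for $j$ is an infinite sequence of edges into $j$ in which each such edge occurs infinitely often. Given one listening sequence $u_j$ per agent, an *interleaving* of them is a word $w$ with $w|_j=u_j$ for all $j$. Every interleaving is strongly fair.

We call a fairness notion *local* if it restricts each agent's listening sequence separately and admits all interleavings. Each agent can enforce their part of it alone. It is also unaffected by reordering independent actions, which is the *equivalence robustness* criterion of [2].

**Definition 3 (Local bounded fairness).** A finite or infinite word $w$ is *locally $k$-fair* if, for every $j$, any $k$ consecutive letters of $w|_j$ include every edge into $j$. An infinite word is *locally bounded fair* if it is locally $k$-fair for some $k$ and every $w|_j$ is infinite.

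**Example 4.** Take the graph of [1] with edges $a=(1,2)$, $b=(2,1)$, $c=(3,2)$ and $d=(2,3)$. The word
$$\prod_{p\ge1}(ac)^p\,b^{p^2}d^{\,p}$$
is locally $2$-fair. It is not $m$-bounded fair for any $m$, since its complete windows grow without bound. Moreover, the ratio between the numbers of occurrences of the opposite edges $b$ and $a$ is unbounded.

### 3.2 Waves

For $\theta:A\to\mathbb R/\mathbb Z$, the *advance* of a pair $(i,j)$ is the representative of $\theta(j)-\theta(i)$ in $[0,1)$.

**Definition 5 (Wave).** Let $r\ge2$ be an integer. An *$r$-wave* of $G$ is a non-constant map $\theta:A\to\mathbb R/\mathbb Z$ under which every edge has advance less than $1/r$. A *wave* is a $2$-wave, and $G$ is *wave-free* if it has no wave.

**Example 6.** The directed cycle on $n\ge3$ agents has the $(n-1)$-wave $\theta(j)=j/n$. If both $(i,j)$ and $(j,i)$ are edges, every wave has $\theta(i)=\theta(j)$, since otherwise the two advances would sum to $1$. Hence the graph of Ex. 4 is wave-free.

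A wave lets a scheduler circulate several opinions forever with almost no mixing. Distances below are in the maximum norm.

**Proposition 7.** *Suppose that $G$ has an $r$-wave. Fix $L,\eta>0$, points $z_0,\ldots,z_{r-1}\in[0,1]^d$, and a listening sequence for each agent. There are an initial state with opinions among the $z_c$ and an interleaving with the following property. For every influence function bounded below by $L$, every agent comes within $\eta$ of every $z_c$ infinitely often.*

The proof is the following construction.

**Construction 8 (Counter-example to consensus).** Let $\theta$ be an $r$-wave. For real $\varphi\ge0$, give agent $j$ the color
$$\sigma_\varphi(j)=\lfloor r(\varphi-\theta(j))\rfloor \bmod r .$$
As $\varphi$ grows, each level set of $\theta$ passes through the colors cyclically.

Suppose that a level set $X$ takes the new color $c$ at $\varphi$, so that $r(\varphi-\theta(j))$ is an integer on $X$. An edge $(i,j)$ entering $X$ from outside has advance in $(0,1/r)$. Thus $i$ has color $c$ and does not change color at $\varphi$. We can therefore list the changes as *stages* $p=0,1,\ldots$, breaking ties arbitrarily. Each stage gives one level set $X\ne A$ the common color of its outside influencers.

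Set $B_0[j]=z_{\sigma_0(j)}$ and $\eta_p=\eta(1-2^{-p})$. We maintain the invariant that, before stage $p$, each agent is within $\eta_p$ of the point of their color.

Let stage $p$ give $X$ the color $c$. By strong connectivity, we can list $X$ as $j_1,\ldots,j_\ell$ so that each $j_u$ has an influencer $i_u$ that is outside $X$ or earlier in the list. In a *sweep*, the agents $j_1,\ldots,j_\ell$ take turns. Agent $j_u$ continues their listening sequence up to and including the next occurrence of $(i_u,j_u)$.

Suppose that all of $X$ is within $\eta_p+\Delta$ of $z_c$ when a sweep starts, with $\Delta\ge0$. The outside influencers are within $\eta_p$ of $z_c$ and do not move, so this bound persists by convexity. We claim that $j_u$ ends their turn within $\eta_p+(1-L^u)\Delta$ of $z_c$. Indeed, if their last update has influence $I\ge L$, then by induction on $u$ their distance is at most
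$$(1-I)(\eta_p+\Delta)+I\big(\eta_p+(1-L^{u-1})\Delta\big)\le\eta_p+(1-L^u)\Delta .$$
So a sweep replaces $\Delta$ by $(1-L^n)\Delta$, and initially we may take $\Delta=1$. Performing $N\ge1$ sweeps, with $(1-L^n)^N\le\eta2^{-p-1}$, restores the invariant.

Every agent receives every color infinitely often. The resulting word is therefore an interleaving with the required property. ∎

Taking $r=2$, $z_0=0$ and $z_1=1$, every opinion keeps swinging between almost $0$ and almost $1$. For static influence, the initial vectors from which this word yields consensus form a proper linear subspace. The same word then prevents consensus from almost every initial state.

## 4 Consensus under Local Fairness

### 4.1 Consensus Theorem

Our main theorem says that waves are the only obstruction.

**Theorem 9 (Consensus under local fairness).** *For a strongly connected influence graph $G$, the following are equivalent.*

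1. *$G$ is wave-free.*
2. *In every OTS on $G$ with bounded influence, every locally bounded fair run converges to consensus.*
3. *For some bounded influence function and some choice of listening sequences, every interleaving converges to consensus from every initial state.*

The main implication, from 1 to 2, has a quantitative form.

**Theorem 10 (Uniform contraction).** *Let $G$ be strongly connected and wave-free, with influence in $[L,U]$. Let $u$ be a locally $k$-fair concatenation of $n^6$ complete windows, of arbitrary lengths. If performing $u$ takes $B$ to $B'$, then*
$$\operatorname{diam}B'\le\Big(1-\tfrac12\gamma^{2n^7}\Big)\operatorname{diam}B,\qquad\text{where }\gamma=L(1-U)^k .$$

*Proof of Th. 9.* Assume 1. A locally bounded fair word splits into infinitely many words $u$ as in Th. 10, so the diameter tends to $0$. The maximum opinion never increases and the minimum never decreases, which gives 2. To get 3 from 2, let each agent hear their influencers in a fixed cyclic order. Finally, 3 implies 1 by Prop. 7. ∎

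Th. 10 is proved in Appendix A. The idea is as follows. Color an agent $0$ when their opinion is known to be bounded away from the initial maximum, and $1$ when it is known to be bounded away from the initial minimum. Consider a source component of one color class. Until every member has heard all of their influencers, local fairness forces some member to retain a fixed share of their opinion. That member preserves the bound for everyone downstream in the class, however fast they update.

Once the component has heard its influencers often enough, it has absorbed a fixed share of the other color, and we may recolor it. In this way the run drives a finite game, and the bounds lose a constant factor per move. If a color disappears, the diameter has shrunk. If the game lasts long, the order of the recolorings yields a wave.

**Remark 11.** The proof allows arbitrary additional interactions. It suffices that some spanning subgraph be strongly connected and wave-free, that every agent update infinitely often, and that any $k$ consecutive updates of an agent include all of their incoming edges in that subgraph. The other edges need no fairness.

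**Compliance with Fairness Criteria.** The criteria used in [1] are machine closure, constructive liveness and random inclusion. A small relaxation of our notion meets all three. Call a word *recurrently locally fair* if, for some $k$, every suffix contains a locally $k$-fair concatenation of $n^6$ complete windows.

**Corollary 12.** *Recurrent local fairness meets the three criteria. It guarantees consensus on strongly connected wave-free graphs with bounded influence.*

*Proof.* A concatenation of complete windows of length $k$ is locally $2k$-fair, so the notion includes all $n^6$-bounded fair words. These meet the criteria [1, Section 4], and each criterion is preserved by enlarging the set of fair words. Consensus follows from Th. 10, since the diameter never increases. ∎

### 4.2 Wave-Free Graphs

Many networks are wave-free. Consider cycles that may traverse edges in either direction, and view each as a signed vector in $\mathbb R^E$. Call such a cycle *short* if it has at most two forward and at most two backward edges. Examples are mutual ties and the triangles $(i,j),(j,l),(i,l)$ created by triadic closure.

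**Proposition 13.**

1. *A strongly connected graph is wave-free if its mutual ties connect all agents, or if its short cycles span its cycle space.*
2. *If each ordered pair is an edge independently with probability $p\ge3\ln n/n$, then with probability tending to $1$ the graph is strongly connected and wave-free.*
3. *If $(i,j)$ is the only edge leaving $i$ and the only edge entering $j$, and $(j,i)\notin E$, then $G$ has a wave.*

Thus local bounded fairness suffices on every connected network of mutual ties, even when the bounded influences are asymmetric and dynamic. On the other hand, a single private one-way channel destroys the guarantee. In general the two cases are hard to tell apart.

**Theorem 14.** *Deciding whether a strongly connected graph has a wave is NP-complete. Hence deciding the conditions of Th. 9 is coNP-complete.*

## 5 Vector Opinions and DeGroot Updates

Suppose that opinions concern $d$ topics. The convex hulls of the opinions $B_t[j]$ decrease with $t$. Their intersection $K$ is a polytope, namely the hull of any limit point of $(B_t)$. Its vertices are the extreme positions that survive forever, and consensus means that there is only one.

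Let the *wave number* $\operatorname{wav}(G)$ be the largest $r$ for which $G$ has an $r$-wave, or $1$ if $G$ is wave-free. An edge of positive advance lies on a directed cycle whose total advance is at least $1$. Hence $\operatorname{wav}(G)\le n-1$, with equality for the directed cycle.

**Theorem 15 (Surviving positions).** *Let $G$ be strongly connected, and fix a bounded influence function. In every locally bounded fair run, $K$ has at most $\operatorname{wav}(G)$ vertices. If $d\ge2$, some initial state and locally bounded fair run attain this number.*

Now let $P$ be a stochastic matrix. In the *asynchronous DeGroot iteration*, one agent $j$ at a time replaces $B[j]$ by $\sum_iP_{ji}B[i]$. An order of activation is *fair* if every agent occurs in it infinitely often. Let $G(P)$ have the edges $(i,j)$ with $i\ne j$ and $P_{ji}>0$. A single vertex counts as wave-free.

**Theorem 16 (Convergence in every fair order).** *Let $P$ be any stochastic matrix. The asynchronous DeGroot iteration converges for every initial state and every fair order if and only if every source component of $G(P)$ is wave-free. In that case each source component converges to consensus.*

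## 6 Conclusions and Related Work

For strongly connected graphs with bounded influence, consensus can be guaranteed without coordinating the agents' speeds exactly when the graph has no wave. We have not optimized the exponents in Th. 10. Our results assume, as in [1], that agents read current opinions rather than delayed ones.

Failures of consensus under unbounded one-way communication were known before [1]; see [3, 16]. The sufficient conditions of [1, 3, 13, 15, 16, 19] compare the activity of different agents. The closest to ours is the arc-balance condition of Shi and Johansson [19], which compares all persistent edges. We compare only edges into the same agent. Paz et al. [17] recently gave consensus conditions in terms of cumulative influence, one of them equivalent to weak ergodicity. These are conditions on the matrix products of a given run, whereas Th. 9 is a criterion on the graph.

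For the asynchronous DeGroot iteration, random activation gives consensus for every irreducible matrix [6, 9]. For reversible matrices, updates decrease the Dirichlet energy [9], and fair orders are covered by the theory of paracontractions [10]. Xia and Cao [20] prove consensus for scrambling matrices when the gaps between activations are bounded. That bound cannot be dropped: the directed triangle with positive self-weights is scrambling and has a wave. For a *fixed* splitting, such as one Gauss–Seidel order, Schneider [18] expresses the period of the iteration matrix as a greatest common divisor over the circuits of the graph. Waves are an obstruction of the same kind, and Th. 16 shows that arbitrary fair orders create no other.

Several of our tools have earlier relatives. The game in Appendix A resembles the avoiding sets of Blondel and Olshevsky [4], who characterize consensus under unconstrained switching and prove it NP-hard. Their sets avoid each other exactly. Along a strongly fair run of an OTS, opinions can be kept apart only approximately, and Lem. 20 bridges this gap. The counting in Lem. 21 adapts the token invariant of marked graphs [7]. Our short cycles include the triangles and squares of the homotopy theory of digraphs [12]. Finally, by (4) below, a strongly connected graph has a wave exactly when the edges of some nontrivial cut can be reversed so that none of them lies on a directed cycle. Reversing a cut is the *pushing* operation studied by Klostermeyer [14].

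## A Proof of Consensus

We prove Th. 10 in a form that also allows simultaneous updates, arbitrarily small weights, and interactions outside $E$.

Let $I_t(i,j)\ge0$ be given for every time $t$ and all $i\ne j$, with
$$\alpha_t(j):=\sum_iI_t(i,j)\le U<1 .$$
A *solution* is a sequence of vectors $y_t\in\mathbb R^A$ satisfying
$$y_{t+1}[j]=(1-\alpha_t(j))\,y_t[j]+\sum_iI_t(i,j)\,y_t[i].\tag{1}$$
Affine functions of solutions are solutions. The minimum of a solution never decreases, and its maximum never increases.

Fix $L,\lambda\in(0,1]$ and put $\gamma=\lambda L(1-U)$. We use the following terms.

- A time interval $[s,t)$ *serves* an edge $e\in E$ if $\sum_{s\le\tau<t}I_\tau(e)\ge L$.
- It is a *round for* $X\subseteq A$ if it serves every edge of $E$ whose head is in $X$. A *round* is a round for $A$.
- The weights are *attentive* on an interval $J$ if $\prod_{s\le\tau<t}(1-\alpha_\tau(j))\ge\lambda$ whenever $[s,t)\subseteq J$ fails to serve some edge of $E$ into $j$.

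**Theorem 17.** *Let $G$ be strongly connected and wave-free. If $[s,t)$ is a concatenation of $n^6$ rounds and the weights are attentive on it, then every solution satisfies*
$$\operatorname{diam}y_t\le\big(1-\tfrac12\gamma^{2n^7}\big)\operatorname{diam}y_s .$$

To deduce Th. 10, take as weights the influences used along the run. An interval serves an edge exactly when the edge occurs in it. If an edge into $j$ does not occur, then $j$ updates at most $k-1$ times, so we may take $\lambda=(1-U)^{k-1}$. Remark 11 follows by taking the subgraph as $G$.

The proof has three steps. (1) We bound a nonnegative solution along one edge. (2) We show that the dynamics drives a recoloring game. (3) We show that a long play of this game produces a wave.

**Step 1.** An agent either retains a share of their own value or acquires a share of a given influencer's value.

**Lemma 18 (Bounds along an edge).** *Let the weights be attentive on $[s,t)$, let $y$ be a nonnegative solution, and let $(i,j)\in E$.*

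*(a) If $[s,t)$ serves $(i,j)$, then $y_t[j]\ge\gamma\min_{s\le\tau\le t}y_\tau[i]$.*

*(b) If $[s,t-1)$ does not serve $(i,j)$, then $y_t[j]\ge\gamma\,y_s[j]$.*

*At least one of the two cases always applies.*

*Proof.* (a) Let $s'$ be the largest time such that $[s',t)$ serves $(i,j)$. Then $[s'+1,t)$ does not serve it. Unrolling (1) and using attentiveness on $[s'+1,t)$ gives
$$y_t[j]\ge\sum_{\tau=s'}^{t-1}I_\tau(i,j)\,y_\tau[i]\prod_{\tau<\tau'<t}(1-\alpha_{\tau'}(j))\ge\lambda L\min_{s\le\tau\le t}y_\tau[i].$$

(b) This is trivial for $t=s$. Otherwise
$$y_t[j]\ge y_s[j]\prod_{s\le\tau<t}(1-\alpha_\tau(j))\ge\lambda(1-U)\,y_s[j].\qquad∎$$

**Step 2.** Fix $r\ge2$. A *coloring* is a map $\sigma:A\to\{0,\ldots,r-1\}$, and it is *full* if it uses every color. Write $Y_c=\{j:\sigma(j)\ne c\}$.

**Definition 19 (Moves and plays).** A *candidate* of a full coloring is a pair $(c,X)$ where $X$ is a source component of the subgraph induced on $Y_c$. The corresponding *move* gives all of $X$ the color $c$. A *play* is a sequence of full colorings, each obtained from the previous one by a move.

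For a candidate $(c,X)$, every influencer of $X$ outside $X$ has color $c$. There is at least one such influencer, because $X\ne A$ and $G$ is strongly connected.

Let $y^0,\ldots,y^{r-1}$ be nonnegative solutions. A coloring is *$\delta$-safe at time $t$* if $y^c_t[j]\ge\delta$ for every $c$ and every $j\in Y_c$.

**Lemma 20 (Simulation).** *Let $q=(r-1)n$, and let $\sigma$ be full and $\delta$-safe at time $s$. Suppose that $[s,s^*)$ is a concatenation of $q$ rounds and the weights are attentive on it. Then some move takes $\sigma$ to a coloring, not necessarily full, that is $\gamma^{(q+1)n}\delta$-safe at some time $t\in(s,s^*]$.*

*Proof.* We keep $\sigma$ fixed and cut time into *stages*, starting at $s$. A stage that starts at $u$ ends at the least $u'$ such that $[u,u')$ is a round for the set $X$ of some candidate $(c,X)$. Credit the stage to one such candidate. Stop at the first time $t$ at which some candidate $(c,X)$ has been credited with $|X|$ stages.

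Each agent belongs to at most $r-1$ candidates, so the sizes of the candidates sum to at most $q$. Hence there are at most $q$ stages. By induction, the $p$-th stage ends no later than the $p$-th round. Thus $t\le s^*$.

*The old bounds persist.* Suppose that $y^c\ge\eta$ on $Y_c$ at the start of a stage $[u,u')$. We claim that $y^c\ge\gamma^n\eta$ on $Y_c$ throughout $[u,u']$.

By the minimality of $u'$, each source component of $Y_c$ contains the head $v$ of an edge that $[u,u'-1)$ does not serve. Lem. 18(b) gives $y^c[v]\ge\gamma\eta$ throughout $[u,u']$. Next, let $(i,j)$ be an edge within $Y_c$ such that $y^c[i]\ge\gamma^\ell\eta$ throughout $[u,u']$. Whichever case of Lem. 18 applies, $y^c[j]\ge\gamma^{\ell+1}\eta$ throughout $[u,u']$. Every agent of $Y_c$ is reached from some such $v$ by a path within $Y_c$ with at most $n$ vertices, and the claim follows.

Applying the claim to every stage and color shows that $\sigma$ is $\delta'$-safe throughout $[s,t]$, where $\delta'=\gamma^{qn}\delta$.

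*The recolored agents acquire new bounds.* Let $(c,X)$ be the candidate credited with $|X|$ stages. Let these stages end at $t_1<\dots<t_{|X|}=t$, and put $t_0=s$. Choose an influencer $i_0$ of $X$ outside $X$, and a color $c'\ne c$. Since $i_0$ has color $c$, we have $y^{c'}[i_0]\ge\delta'$ throughout $[s,t]$.

Every agent of $X$ is the end of a path $i_0,i_1,\ldots,i_\ell$ with $i_1,\ldots,i_\ell\in X$ and $\ell\le|X|$. For $p\ge1$, the interval $[t_{p-1},t_p)$ serves $(i_{p-1},i_p)$. By Lem. 18(a) and induction on $p$,
$$y^{c'}[i_p]\ge\gamma^p\delta'\quad\text{throughout }[t_p,t].$$
So $y^{c'}_t\ge\gamma^n\delta'$ on $X$ for every $c'\ne c$. The move $(c,X)$ therefore yields a coloring that is $\gamma^n\delta'$-safe at time $t$. ∎

**Step 3.** The remaining argument is combinatorial.

**Lemma 21 (Long plays produce waves).**

*(a) If there is a play with two colors and $n^5$ moves, then $G$ has a wave.*

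*(b) If there is a play with $r$ colors and $r^n$ moves, then $G$ has an $r$-wave.*

*Proof.* For an edge $(i,j)$, let $\beta(i,j)$ be $1$ if its ends have different colors and $0$ otherwise. Consider a move, let $\chi$ be the indicator of the recolored set, and let $\beta'$ refer to the new coloring. Then
$$\beta'(i,j)\le\beta(i,j)+\chi(i)-\chi(j).\tag{2}$$
Indeed, if $j$ is recolored then $\beta'(i,j)=0$, and if in addition $i$ is not recolored then $\beta(i,j)=1$. If $j$ is not recolored, (2) is immediate.

Call the move *tight* if (2) is an equality on every edge. Fix a closed directed walk that traverses every edge and has length at most $n|E|<n^3$. Let $\Phi$ be the sum of $\beta$ along this walk. The terms $\chi(i)-\chi(j)$ cancel along it, so $\Phi$ never increases, and it decreases at every move that is not tight.

*From tight moves to a wave.* Consider $T$ consecutive tight moves that together recolor every agent. Let $\beta_0$ refer to the coloring before them, and let $\rho(j)\in\{1,\ldots,T\}$ index the first move that recolors $j$. If $h(j)$ counts the recolorings of $j$ so far, tightness gives
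$$\beta(i,j)=\beta_0(i,j)+h(i)-h(j)\tag{3}$$
at all times.

If $\beta_0(i,j)=0$, then always $h(i)\ge h(j)$, so $\rho(i)\le\rho(j)$. If $\beta_0(i,j)=1$, then $\rho(j)<\rho(i)$. Otherwise, just after move $\rho(i)$, equation (3) would give $\beta(i,j)=2$, or would give $\beta(i,j)=1$ with $j$ just recolored. Both are impossible.

Suppose in addition that, for some $p\ge2$, a map $\kappa:A\to\mathbb Z/p\mathbb Z$ satisfies $\kappa(j)=\kappa(i)+\beta_0(i,j)$ on every edge. Define
$$\theta(j)=\frac1p\Big(\kappa(j)+\frac{\rho(j)}T\Big)\bmod1 .$$
An edge has advance in $[0,1/p)$ if $\beta_0=0$, and in $(0,1/p)$ if $\beta_0=1$. The second case occurs because the coloring is full. So $\theta$ is a $p$-wave.

*Part (a).* Fewer than $n^3$ moves are not tight, so the play contains $n^2$ consecutive tight moves. By (3), $h(j)\le h(i)+1$ on every edge. If some agent were not recolored by these moves, strong connectivity would give $h\le n-1$ everywhere, which allows fewer than $n^2$ moves. So every agent is recolored. Take $p=2$, and let $\kappa$ be the coloring before these moves.

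*Part (b).* Some coloring repeats, so there is an infinite periodic play. In it $\Phi$ is constant, so every move is tight. By (3) and strong connectivity, every agent is recolored infinitely often.

Let $s_j(u)$ be the color of $j$ after $u$ recolorings. This sequence is periodic, and we extend it to $u\in\mathbb Z$. Just after the $u$-th recoloring of $j$, every edge $(i,j)$ has $\beta(i,j)=0$. By (3), $h(i)=u-\beta_0(i,j)$ at that moment. Therefore
$$s_j(u)=s_i\big(u-\beta_0(i,j)\big)$$
for all $u\ge1$, and by periodicity for all $u\in\mathbb Z$.

Thus all the $s_j$ are shifts of one periodic sequence $s$. It contains every color, so its least period $p$ is at least $r$. Write $s_j(u)=s(u-\kappa(j))$, which determines $\kappa(j)$ modulo $p$. Then $\kappa(j)=\kappa(i)+\beta_0(i,j)$ on every edge. We obtain a $p$-wave, which is also an $r$-wave. ∎

*Proof of Th. 17.* Let $D=\operatorname{diam}y_s$, and assume $D>0$. From time $s$ on, both
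$$y^0=y-\min y_s\qquad\text{and}\qquad y^1=\max y_s-y$$
are nonnegative solutions. Color $j$ with $0$ if $y^0_s[j]<D/2$, and with $1$ otherwise. This coloring is full and $D/2$-safe at time $s$.

Apply Lem. 20 with $r=2$ as long as the coloring is full. By Lem. 21(a), this ends after at most $n^5$ moves. The $p$-th move is completed by the end of round $pn$, so $n^6$ rounds suffice. Each move multiplies the safety level by $\gamma^{n(n+1)}\ge\gamma^{2n^2}$.

At the end, some color $c$ is absent, so $y^c\ge\gamma^{2n^7}D/2$ on all of $A$. Either the minimum of $y$ has risen or its maximum has fallen by at least that amount. ∎

## B Proofs

We first record a discrete description of waves. Write $2\theta(j)=\sigma(j)+f(j)$ modulo $2$, with $\sigma(j)\in\{0,1\}$ and $f(j)\in[0,1)$. A pair $(i,j)$ has advance less than $1/2$ exactly when
$$\big(\sigma(i)=\sigma(j)\text{ and }f(i)\le f(j)\big)\quad\text{or}\quad\big(\sigma(i)\ne\sigma(j)\text{ and }f(i)>f(j)\big).\tag{4}$$
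Only $\sigma$ and the relative order of the values of $f$ matter.

### Proof of Proposition 13

(1) The statement about mutual ties follows from Ex. 6. For the other, suppose that every edge has advance less than $1/2$. The signed sum of the advances around any cycle is an integer. On a short cycle it lies in $(-1,1)$, so it is $0$. If short cycles span the cycle space, the sum vanishes on every directed cycle. Every edge lies on such a cycle, so all advances are $0$ and $\theta$ is constant.

(2) We bound the probability that some non-constant $\theta$ gives every edge an advance below $1/2$. This event includes the failure of strong connectivity: in that case, take $\theta=0$ on a source component and $\theta=1/4$ elsewhere.

Let a largest level set of $\theta$ have $n-s$ agents, with $s\ge1$, and rotate $\theta$ to vanish on it. By (4), there are at most
$$\binom ns\big(2(s+1)\big)^s\le(4en)^s$$
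possibilities for the set of permitted pairs. Each agent differs in $\theta$ from at least $s$ others. For each differing pair, at least one of the two directions is forbidden. So at least $ns/2$ edges must be absent, which has probability at most $e^{-pns/2}\le n^{-3s/2}$. The total probability is at most $\sum_{s\ge1}(4e/\sqrt n)^s$, which tends to $0$.

(3) Take $\theta(i)=1/3$, $\theta(j)=2/3$, and $\theta=0$ elsewhere. Every edge has advance $0$ or $1/3$. ∎

### Proof of Theorem 14

By (4), a wave is certified by $\sigma$ and the ranks of the values of $f$. So the problem is in NP.

We reduce from positive one-in-three satisfiability, which is NP-complete [11, problem LO4]. An instance is a nonempty list of triples from $\{1,\ldots,N\}$. It asks for $x_1,\ldots,x_N\in\{0,1\}$ with $x_u+x_v+x_w=1$ for each triple $(u,v,w)$. We may assume that every variable occurs.

Take a vertex $o$ and, for each $v=0,1,\ldots,N$, a directed triangle $o\to a_v\to b_v\to o$. For each triple $(u,v,w)$, add a grid of positions $g(s,p)$, with $0\le s\le3$ and $0\le p\le9$. Its edges are $g(s,p)\to g(s,p+1)$ and $g(s,p)\to g(s+1,p)$. The positions are occupied as follows.

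- Row $0$ is $o,a_u,b_u,o,a_v,b_v,o,a_w,b_w,o$.
- Rows $1$ and $2$ each consist of $o$, eight new vertices, and $o$.
- Row $3$ is $o,a_0,b_0,o,o,o,o,o,o,o$.

We delete loops at $o$, and count them as having advance $0$. Every vertex lies on a row, which is a closed walk through $o$. So the graph is strongly connected.

Suppose that $\theta$ is a wave. The total advance $x_v$ around triangle $v$ is an integer below $3/2$, so it is $0$ or $1$. In each grid square, the two directed paths have total advances that lie in $[0,1)$ and are congruent modulo $1$. They are therefore equal. Summing along a strip of squares shows that consecutive rows have the same total advance. Hence $x_u+x_v+x_w=x_0$ for every triple. If $x_0=0$, every row has total advance $0$, so $\theta$ is constant. Therefore $x_0=1$, and we have a solution.

Conversely, take a solution and put $x_0=1$. Set $\theta(o)=0$, $\theta(a_v)=x_v/3$ and $\theta(b_v)=2x_v/3$. In each grid, let $\varphi_0(p)$ and $\varphi_3(p)$ be the cumulative advances along rows $0$ and $3$. Both rise from $0$ to $1$ in steps of $0$ or $1/3$, and $\varphi_3(p)=\min(p/3,1)\ge\varphi_0(p)$. Define
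$$\theta(g(s,p))=\varphi_0(p)+\frac s3\big(\varphi_3(p)-\varphi_0(p)\big)\bmod1 .$$
This agrees with the values already assigned and gives every edge an advance in $[0,1/3]$. Since $\theta(a_0)\ne\theta(o)$, it is a wave. ∎

### Proof of Theorem 15

Let $r=\operatorname{wav}(G)+1$, and suppose that $K$ has distinct vertices $z_0,\ldots,z_{r-1}$. Choose affine functions $\ell_c$ that vanish at $z_c$ and are positive on $K\setminus\{z_c\}$. For $c\ne c'$, the function $\max(\ell_c,\ell_{c'})$ is positive on $K$. By compactness, there is $\delta>0$ such that, for all large $s$, each agent $j$ has $\ell_c(B_s[j])<\delta$ for at most one $c$.

Let $\mu_c(s)=\min_j\ell_c(B_s[j])$. These numbers are at most $0$ and tend to $0$. Fix a large $s$. For the weights used along the run,
$$y^c_t[j]=\ell_c(B_t[j])-\mu_c(s)\qquad(t\ge s)$$
defines nonnegative solutions. Color each agent with their exceptional $c$ if they have one, and arbitrarily otherwise. This coloring is $\delta$-safe at time $s$.

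Apply Lem. 20 as long as the coloring is full. By Lem. 21(b), this ends after at most $r^n$ moves. So for some $c$ and $t$ we have $y^c_t\ge\Gamma\delta$ on all of $A$, where $\Gamma>0$ does not depend on $s$. But
$$\min_jy^c_t[j]=\mu_c(t)-\mu_c(s)\le-\mu_c(s),$$
which is a contradiction for large $s$.

Attainment is trivial if $\operatorname{wav}(G)=1$. Otherwise, let $r=\operatorname{wav}(G)$, and let $z_0,\ldots,z_{r-1}$ be the vertices of a convex polygon $Z\subseteq[0,1]^d$, or of a segment if $r=2$. Apply Prop. 7 with cyclic listening orders. Then $K\subseteq Z$, and $K$ contains a point within $\eta$ of each $z_c$.

Choose affine functions $\ell_c$ for $Z$ as above, and $\varepsilon>0$ such that the sets $Z\cap\{\ell_c\le\varepsilon\}$ are pairwise disjoint. For small $\eta$, the polytope $K$ meets each of these sets. It then has a vertex in each, namely a vertex minimizing $\ell_c$. ∎

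### Proof of Theorem 16

Each source component $C$ evolves independently of the other agents. If $|C|=1$, its opinion is constant. Suppose that $|C|\ge2$, and let $p$ be the least positive off-diagonal entry of $P$.

*Suppose that $C$ has a wave.* Apply Cons. 8 to $C$, letting each turn be a single DeGroot update. The update of $j_u$ puts weight at least $p$ on $i_u$, so the estimates hold with $L=p$. Activate the agents outside $C$ between stages. This gives a fair order and an initial state for which the iteration does not converge.

*Suppose that $C$ is wave-free.* Replace each update of an agent with $P_{jj}=0$ by $N$ consecutive updates with halved off-diagonal weights. The modified iteration has the form (1), with a bound $U<1$ that does not depend on $N$. With $L=p/2$, every update of $j$ serves all edges into $j$. So the weights are attentive with $\lambda=1$.

By Th. 17, the diameter on $C$ contracts by a factor independent of $N$ over any $|C|^6$ consecutive blocks of the order that each activate all of $C$. As $N\to\infty$, the $N$ halved updates tend to the original update. The same contraction therefore holds for the original iteration, and $C$ converges to consensus.

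*The remaining agents.* Suppose that all source components converge to consensus, and that the set $R$ of other agents is nonempty. We use the standard weighted-norm argument [5]. Every agent of $R$ is reachable from a source component, so the restriction $Q$ of $P$ to $R$ has spectral radius below $1$. Hence $v=\sum_{m\ge0}Q^m\mathbf 1$ is positive and satisfies $Qv\le\nu v$ for some $\nu\in[0,1)$.

Let $B^*$ be the unique fixed point of $P$ that agrees with the limits on the source components, and put
$$\xi=\limsup_{t\to\infty}\ \max_{j\in R}\frac{|B_t[j]-B^*[j]|}{v[j]}<\infty .$$
For every $\varepsilon>0$, each sufficiently late update of an agent $j\in R$ leaves an error of at most $(\nu\xi+\varepsilon)v[j]$. Every agent is updated infinitely often, so $\xi\le\nu\xi$. Therefore $\xi=0$, and the iteration converges. ∎
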